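# Order-Optimal Delay Bounds for Fixed-Priority Broadcast Rings with a Limited Number of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pay Multiplexing Only at Convergence points (PMOC) analysis of Amari and Mifdaoui bounds delays in rings under Fixed Priority multiplexing. We determine, up to absolute constant factors, how far any analysis and any choice of priorities can lower these bounds on their benchmark, the broadcast ring. This ring has $M$ nodes with strict service rate $R$ and latency $T>0$. Each node emits a $(\sigma,\rho)$-constrained fluid flow that crosses all the nodes. There are $p$ preemptive priority levels, with arbitrary multiplexing inside a level. At utilization $U\le 1-p/M$, the smallest delay that a priority assignment can guarantee to all flows is
$$\Theta\Big(\frac{M}{1-U}\Big(\frac{\sigma}{R}+\frac{T}{(1-U)^{1/p}}\Big)\Big).$$
A similar formula holds up to full load, where the latency term becomes $M^{2+1/(p-1)}T$ for $p\ge2$. The lower bound holds for every assignment, even if no node transmits faster than $R$. The upper bound is reached by interleaving the levels along the ring. For $p\ge2$, $M\ge3$ and $U\ge1/2$, PMOC gives either no bound or one that exceeds the optimum by a factor $\Omega(\min\{M,1/(1-U)\})$.

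**Index Terms:** Network Calculus, ring, cyclic dependencies, Fixed-Priority multiplexing, priority assignment, lower bounds.

## I. Introduction

Real-time Ethernet rings need little cabling, but their flows interfere in cycles, which makes delay guarantees hard to prove. Amari and Mifdaoui [1] proposed the PMOC analysis for such networks, under Arbitrary and Fixed Priority (FP) multiplexing. They assess it on broadcast rings against a scenario that ignores the backlog coming from upstream. At high load their upper bound diverges while the delay of this scenario stays finite, and they leave the question of tightness open.

Under FP multiplexing, this question has two difficulties. First, a large delay may be due to a poor choice of priorities, so a true limit must hold for every assignment of flows to the few levels that a switch offers. Second, a bursty level disturbs all the levels below it. It is not clear whether these disturbances multiply, add up, or exclude one another.

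Earlier work on rings mostly ignores priorities. The Time Stopping method [2] needs a low utilization. Stability at every utilization below one is established in [3]–[7] for various models, and the delay bound of [5] for adversarial packet traffic is quadratic in $1/(1-U)$. Under arbitrary multiplexing, exact worst cases are known for feedforward networks [8], [9]. Bouillard [7] combines exact results on trees with fixed-point equations to obtain improved bounds for cyclic networks. For given priorities, Bouillard and Junier [10] obtain upper bounds by linear programming, together with a lower bound. Li, Bettati and Zhao [11] study stability, numerical delay computation and priority assignment in cyclic networks. To our knowledge, none of these works determines how the best achievable delay depends on the number of levels.

Our contributions are the following.

- We construct, for every priority assignment on a broadcast ring, a scenario in which the backlog grows from lap to lap (Theorem 1). No node exceeds rate $R$ in this scenario, so the lower bound also limits analyses that exploit link shaping.
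- We prove that the contributions of the levels at worst add up, in every single ring (Theorem 2). On a broadcast ring with interleaved levels, only the largest one has to be paid (Theorem 3).
- We deduce the optimal delay of the broadcast ring within absolute constant factors, for every size, load and number of levels (Theorem 4). We also quantify the gap left by PMOC (Corollary 1).

Sections II and III give the background and the model. Section IV examines PMOC. Sections V and VI present the lower and upper bounds, and Section VII combines and evaluates them. The longer proofs are in the appendices.

## II. Network Calculus Background

We follow [6]. The data of a flow that pass a given point during $[0,t)$ are counted by a nondecreasing, left-continuous function $F$ with $F(0)=0$. *Bit* $x\ge0$ passes at time $\inf\{t:F(t)>x\}$. It has therefore passed before $t$ if and only if $F(t)>x$.

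A flow with arrival function $A$ is *$(\sigma,\rho)$-constrained* if $A(t)-A(v)\le\sigma+\rho(t-v)$ for $v\le t$.

A node offers an aggregate the *strict service curve* $\beta_{R,T}(t)=R[t-T]^+$ if it outputs at least $\beta_{R,T}(t-v)$ of that aggregate between $v$ and $t$ whenever the aggregate's backlog is positive on $(v,t]$. The *start of the backlogged period* of $t$ is the last instant $v\le t$ at which this backlog is zero. It exists by left-continuity.

## III. System Model

We use the mono-ring FP model of [1], with fluid traffic (zero packet length) and no propagation delay.

- The ring has $M\ge2$ nodes, indexed modulo $M$. Node $k$ has rate $R^k$ and latency $T^k>0$.
- Flow $i$ crosses $h_i\le M$ consecutive nodes, and we write $i\ni k$ if it crosses $k$. Its source function $A_i$ is $(\sigma_i,\rho_i)$-constrained, with $\sigma_i\ge0$ and $\rho_i>0$. Its departure function from node $k$ is $D_i^k$. The bits of a flow stay in order.
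- An *assignment* gives each flow a level $PL(i)\in\{1,\dots,p\}$, the same at all nodes. Level 1 has the highest priority. Priority is preemptive, and multiplexing inside a level is arbitrary.
- The total rate of level $j$ at node $k$ is $u_j^k$. Its *slack* is $s_j^k=R^k-\sum_{l\le j}u_l^k$, assumed nonnegative.

The upper bounds use only the following two properties of FP nodes, which we take as the definition of an admissible behavior.

**(P1)** For every $j$, node $k$ offers the strict service curve $\beta_{R^k,T^k}$ to the aggregate of levels $1,\dots,j$.

**(P2)** A bit that reaches a node no earlier than a bit of higher priority leaves it no earlier than that bit.

The worst-case delay $WCD_f$ is the supremum of the end-to-end delays of the bits of flow $f$, over all admissible behaviors.

**Definition 1 (Broadcast ring).** All nodes have parameters $(R,T)$. For $1\le i\le M$, flow $i$ is $(\sigma,\rho)$-constrained and crosses nodes $i,i+1,\dots,i+M-1$. This is the regular ring of degree $h=M$ of [1]. Its utilization is $U=M\rho/R\le1$.

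On a broadcast ring, $n_j$ is the number of flows of level $j$. The slack $s_j$ does not depend on the node, and $s_0=R$. We put
$$\varepsilon_m=1-U+mU/M\quad(m=0,1,2),\qquad WCD_p^*=\min\ \max_f WCD_f,$$
where the minimum is over the assignments with at most $p$ levels. In all proofs about broadcast rings, the data unit is chosen so that $R=1$.

## IV. The PMOC Analysis and Its Limitations

PMOC gives flow $f$ a rate-latency service curve over its first $n$ hops, with rate $R_f$ and latency $T_f(n)$. Let $hp(f)$ be the set of other flows of equal or higher priority. On a broadcast ring, $R_f=R-|hp(f)|\rho$. After dropping nonnegative terms, the equations of [1, Cor. 2 and Sec. V-C] imply
$$T_f(n)\ge nT+\frac{b_f}{R_f},\qquad b_f=\sum_{i\in hp(f)}\big(\sigma+\rho\,T_i((f-i)\bmod M)\big).\tag{1}$$
The delay bound is $\sigma/R_f+T_f(M)$.

**Proposition 1.** *Suppose that the PMOC equations of a broadcast ring have a finite nonnegative solution for an assignment with at most $p$ levels. Then $\varepsilon_2>2^{-p}$, and the largest PMOC delay bound is at least*
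$$\frac1{\varepsilon_1\varepsilon_2}\left(\frac{M-1}{2}\,\frac\sigma R+\binom M3\frac{U^2}{M^2}\,T\right).\tag{2}$$

*Proof.* Let $\theta$ be the smallest $T_f(n)$ in a nonempty level $j$. By (1), $\theta\ge T+(n_j-1)\rho\,\theta/R_f$. Hence $(n_j-1)\rho<R_f=s_{j-1}-(n_j-1)\rho$, which reads $s_{j-1}+2\rho<2(s_j+2\rho)$. Multiplying over the levels gives the first claim.

Now rank the flows from 1 to $M$ consistently with their priorities, and index them by rank. Put $r_m=1-(m-1)\rho\ge R_m$ and $Z_m=\sum_{l\le m}(\sigma+\rho b_l/r_l)$. The distances from $m-1$ distinct other nodes to a given node sum to at least $\binom m2$. So (1) gives $b_m\ge Z_{m-1}+\rho T\binom m2$, and
$$r_mZ_m\ge r_{m-1}Z_{m-1}+r_m\sigma+\rho^2T\tbinom m2 .$$
Summing over $m<M$ gives $\varepsilon_2Z_{M-1}\ge(M-1)\sigma/2+\rho^2T\binom M3$. The bound for the last flow is at least $b_M/\varepsilon_1\ge Z_{M-1}/\varepsilon_1$. ∎

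On a large ring, PMOC thus needs about $\log_2(1/(1-U))$ levels to give any bound, and this bound is at least quadratic in $1/(1-U)$.

## V. A Lower Bound for Every Priority Assignment

### A. Main Idea

Choose a level $j$. Let the higher levels send at constant rate and keep the lower ones silent. A congestion then travels around the ring. Each node in turn spends its latency and serves the flow that is about to leave, while the other flows of level $j$ accumulate. Serving the nearest destination first is the known worst case in tandems and trees [7], [9].

On a ring, the congestion comes back. Every lap adds $MRT$ units of backlog, whereas the slack removes only $s_j$ units per unit of time. The lap duration therefore grows to $MRT/s_j$, and the backlog to about $MRT\,n_j\rho/(2s_j)$. An assignment can keep this small only if $s_{j-1}/s_j$ is small for every $j$. However, the product of these ratios is $1/(1-U)$.

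### B. Delay of a Flow of Interest

**Theorem 1 (Lower bound).** *Consider a broadcast ring with $U<1$, any assignment, any nonempty level $j$, and any flow $f$ of the lowest nonempty level. Then*
$$WCD_f\ge\frac M{\varepsilon_1}\Big(\frac\sigma R+F_jT\Big),\qquad F_j=1+\frac{n_j(n_j-1)\rho^2}{2s_{j-1}s_j}\ \ge\ \frac{s_{j-1}-\rho}{2s_j}.\tag{3}$$
*This remains true if the output rate of every node is limited to $R$.*

The proof is in Appendix A.

## VI. Upper Bounds

### A. General Mono-Rings

To separate the source bursts from the backlog created by the ring, define
$$E_i(t)=\inf_{0\le v\le t}\{A_i(v)+\rho_i(t-v)\},\qquad I_i(t)=\rho_it-E_i(t).$$
The function $I_i$ counts the rate that source $i$ has left unused. It follows from the definitions that
$$A_i-\sigma_i\le E_i\le A_i,\qquad I_i\text{ is nondecreasing}.\tag{4}$$
For a given admissible behavior, put
$$W_j^k(t)=\sum_{i\ni k,\ PL(i)\le j}\big(E_i(t)-D_i^k(t)\big),\qquad B_j^k=\sup_tW_j^k(t),\qquad B_j=\max_kB_j^k .$$
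Up to the source bursts, $W_j^k$ is the amount of data of levels $1,\dots,j$ that has yet to cross node $k$. Note that $B_0=0$.

Let $\gamma_j=\max_ku_j^k/s_j^k$, with $0/0=0$. Level $j$ is *acyclic* if some link $k\to k+1$ carries none of its flows, and in that case we replace $\gamma_j$ by $\min\{1,\gamma_j\}$. A level with a single flow is acyclic. Finally, let
$$G=\sum_kR^kT^k+\sum_{i:\,h_i<M}\sigma_i .$$

**Theorem 2 (Additive bound).** *In any mono-ring, $B_j\le B_{j-1}+\gamma_jG$ for every $j$. For every $j\ge PL(f)$, the delay of flow $f$ is at most*
$$\frac{\sum_i\sigma_i+G+B_j}{\rho_f+\min_{k:\,f\ni k}s_j^k}.\tag{5}$$

The proof is in Appendix B. It follows backlogged periods backwards, as in [8], and applies this to a workload of the kind used in [3]–[5]. The resulting bound is explicit, and it is finite whenever all slacks are positive.

### B. Interleaved Levels on a Broadcast Ring

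Theorem 2 involves a sum over the levels, while Theorem 1 gives only a maximum. Property (P2) closes this gap. If level $j$ has old data waiting, then a lower flow that starts upstream of these data is held behind them. When the congestion passes the last node of the lower flow, the held data cannot be carried further, and they are lost to the congestion. If level $j+1$ has sources all around the ring, every large backlog of level $j$ suffers this loss.

**Theorem 3 (Interleaved bound).** *On a broadcast ring, let levels $1,\dots,q$ be nonempty, with $s_q>0$. For $2\le j\le q$, let $d_j$ be the least integer such that any $d_j$ consecutive nodes include a source of level $j$. Put $d_{q+1}=M$, $\phi=(n_2+\dots+n_q)/M$ and*
$$K=\max\Big\{\max_{j<q}n_jd_{j+1},\ \frac{\rho}{s_q}\sum_{j\le q}n_jd_{j+1}\Big\}.$$
*Then $B_q\le(K+2M)(RT+\phi\sigma)$.*

The proof is in Appendix C.

## VII. Optimal Delay and Performance Evaluation

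### A. Optimal Delay with $p$ Levels

Define
$$\Gamma_p=\min\big\{\varepsilon_0^{-1/p},\ \varepsilon_1^{-1/(p-1)}\big\},$$
where the first term is infinite if $U=1$ and the second is omitted if $p=1$.

**Theorem 4 (Optimal delay).** *For every broadcast ring and every $p\ge1$,*
$$\frac M{\varepsilon_1}\Big(\frac\sigma R+\frac{\Gamma_p}4\,T\Big)\ \le\ WCD_p^*\ \le\ \frac M{\varepsilon_1}\Big(12\,\frac\sigma R+110\,\Gamma_p\,T\Big).\tag{6}$$
*If $\delta=p/(M(1-U))\le1$, then $\Gamma_p=(1-U)^{-1/p}$, and the two coefficients of $T$ may be replaced by $(\Gamma_p-1)/2$ and $e^\delta(\Gamma_p+2)+3$.*

*Proof.* The upper bounds are proved in Appendix D. For the lower bounds, assume first that $U<1$. Fix an assignment and discard its empty levels.

Every level has $s_{j-1}\ge2\rho$, and hence $F_j\ge s_{j-1}/(4s_j)$, except possibly a lowest level made of a single flow. If the lowest level has several flows, the ratios $s_{j-1}/s_j$ have product $1/\varepsilon_0$, so one of them is at least $\varepsilon_0^{-1/p}$. Otherwise, the ratios of the other levels have product $1/\varepsilon_1$, so one of them is at least $\varepsilon_1^{-1/(p-1)}$. Theorem 1 gives the left side of (6). For $U=1$, let the sources use a rate $\rho'<\rho$ and let $\rho'\to\rho$.

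If $\delta\le1$, then $(\varepsilon_1/\varepsilon_0)^p\le e^{U}\le1/\varepsilon_0$, so $\Gamma_p=\varepsilon_0^{-1/p}$. Also $\rho\le\varepsilon_0\le s_j$ for all $j$. The level with the largest ratio therefore has $F_j\ge(\Gamma_p-1)/2$. ∎

When $\delta\to0$ and $\Gamma_p\to\infty$, the two coefficients of $T$ differ by a factor $2+o(1)$. At full load, one level gives an infinite delay, while $p\ge2$ levels give
$$WCD_p^*=\Theta\big(M^2\sigma/R+M^{2+1/(p-1)}T\big).$$

### B. Comparison with PMOC

**Corollary 1.** *There is an absolute constant $c_0>0$ with the following property. On a broadcast ring with $M\ge3$ and $U\ge1/2$, for $p\ge2$ and any assignment with at most $p$ levels, either PMOC fails to bound all the delays, or its largest bound is at least $c_0\,WCD_p^*/\varepsilon_1$.*

*Proof.* If PMOC bounds all the delays, Proposition 1 gives $\varepsilon_1\ge\varepsilon_2/2>2^{-p-1}$, so $\Gamma_p\le8$. By (6), $WCD_p^*=O(M(\sigma/R+T)/\varepsilon_1)$. The quantity (2) is $\Omega(M(\sigma/R+T)/\varepsilon_1^2)$. ∎

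Table I uses the parameters of [1], namely $R=1$ Gb/s, $T=600$ ns, $\sigma=128$ bytes and $M=100$, at $U=96\%$. The lower bounds come from (3), through $\max_jF_j\ge\max\{1,(\varepsilon_0^{-1/p}-U/(M\varepsilon_0))/2\}$. The upper bounds come from Theorem 2, since Theorem 3 is mainly useful when $p$ and $\Gamma_p$ are both large.

**Table I.** Delay bounds in milliseconds.

| $p$ | Lower bound, any assignment | Upper bound | Level sizes for the upper bound | PMOC, any assignment |
|---|---|---|---|---|
| 1 | 17.0 | 32.4 | 100 | no bound |
| 2 | 4.9 | 13.0 | 83, 17 | no bound |
| 3 | 3.6 | 10.3 | 69, 23, 8 | no bound |
| 8 | 3.2 | 8.1 | 35, 23, 15, 10, 7, 5, 3, 2 | at least 20.3 |

The upper bound for two levels is below the lower bound for one level. No analysis that treats this ring under arbitrary multiplexing, such as [7], can therefore reach it.

## VIII. Conclusion

We have determined, within absolute constant factors, the best delay that $p$ priority levels can guarantee on a fluid broadcast ring. For $U\le1-p/M$, the latency term grows as $(1-U)^{-1-1/p}$, and neither a finer analysis nor another assignment can lower this exponent.

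The lower bound relies on arbitrary multiplexing inside a level, and on a latency that a node may spend in each backlogged period. It does not cover FIFO levels or priorities that change along a path. The exact constant and the corresponding trade-off for multiple-ring networks are not settled here.

## Appendix A: Proof of Theorem 1

Rotate the ring so that $f=1$. Write $n=n_j$, $c=s_{j-1}$ and $s=s_j=c-n\rho>0$. The inequality between the two expressions in (3) follows from
$$2F_j=\frac{c-\rho}{s}+\frac{s+\rho}{c}.$$

From time 0, the flows of levels $1,\dots,j$ send at rate $\rho$, and the others are silent. Levels above $j$ are forwarded without waiting, which leaves rate $c$ at every node.

**Step 1: batches.** Let $e_k=1$ if flow $k+1$, whose last node is $k$, has level $j$, and $e_k=0$ otherwise. Put $t_k=0$ for $k\le0$ and $\Delta_k=t_k-t_{k-1}$. For $k\ge1$, define $t_k$ by
$$c\,\Delta_k=T+z_k,\qquad z_k=e_k\,\rho\,(t_k-t_{k-M}).\tag{7}$$
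Since $c>\rho$, this determines a positive $\Delta_k$.

*Batch* $k\ge1$ consists of the data generated by flow $k+1$ during $[t_{k-M},t_k)$ if $e_k=1$, and is empty otherwise. Its size is $z_k$, and it crosses nodes $k-M+1,\dots,k$. Let $Y_{k,m}(t)$ be the amount generated before $t$ in batches $k,\dots,m$. Its slope is at most $n\rho<c$.

*Round* $k$ is the treatment of batches $k,\dots,k+M-1$ by node $k\bmod M$. Rounds $k\le0$ forward their data at once. Round $k\ge1$ serves nothing until time $t_{k-1}+T/c$. It then works at rate $c$, with preemptive priority to the batches of smaller index.

**Step 2: admissibility.** We prove by induction on $k\ge1$ that round $k$ receives nothing before $t_{k-1}$, and that for $k\le m<k+M$ its input of batches $k,\dots,m$ lies between
$$\min\{Y_{k,m}(t),\,c[t-t_{k-1}]^+\}\quad\text{and}\quad Y_{k,m}(t).\tag{8}$$
For $k=1$ this input is $Y_{1,m}$.

Assume the claim for $k$. A server of rate $c$ with input $H$, opened at time $v_0$, has output
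$$\min\Big\{c(t-v_0),\ \inf_{v_0\le v\le t}\big(H(v)+c(t-v)\big)\Big\}$$
at time $t\ge v_0$. By (8) and the slope bound, the output of batches $k,\dots,m$ is therefore
$$C_{k,m}(t)=\min\{Y_{k,m}(t),\,[c(t-t_{k-1})-T]^+\}.\tag{9}$$
For $t\le t_k$, we have $Y_{k,k}(t)\ge z_k-c(t_k-t)=c(t-t_{k-1})-T$. So only batch $k$ is served up to time $t_k$, and it has left by that time. Using (7),
$$C_{k,m}(t)-C_{k,k}(t)=\min\{Y_{k+1,m}(t),\,c[t-t_k]^+\}.$$
This is the input of round $k+1$ for $m<k+M$. Its remaining batch $k+M$ is generated locally from time $t_k$, and adding it preserves (8). The induction is complete.

The batches of round $k$ are all generated by time $t_{k+M-1}$, and their total size is $c(t_{k+M-1}-t_{k-1})-MT$. By (9), round $k$ is over at $t_{k+M-1}$, when round $k+M$ begins. So the rounds of a node do not overlap, and the node is empty between them. In any backlogged period it leaves at most $c\cdot T/c=T$ units of capacity unused. Its total rate never exceeds 1, and it respects the priorities. Hence (P1) and (P2) hold.

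**Step 3: the backlog.** Let $L=MT/s$. Equation (7) can be written
$$(c-\rho e_k)\Delta_k=T+\rho e_k\sum_{l=k-M+1}^{k-1}\Delta_l .$$
The periodic sequence $\Delta_k^*=(T+\rho Le_k)/c$ sums to $L$ over a period and satisfies this recurrence. By induction, $\Delta_k\le\Delta_{k+M}\le\Delta_k^*$. So $\Delta_k$ converges along each residue class modulo $M$. Summing (7) over a period shows that $t_k-t_{k-M}\to L$, and hence $\Delta_k-\Delta_k^*\to0$.

At time $t_k$, the batches up to $k$ have left the ring. No data of batches $k+1,\dots,k+M-1$ has reached node $k+1$, and all of it must cross this node. Let $l_1>\dots>l_n$ be the indices in $(k-M,k]$ with $e_l=1$. The total backlog is
$$Q_k=\rho\sum_{a=1}^n(t_k-t_{l_a})\ge\rho\sum_{a=1}^n\sum_{b<a}\Delta_{l_b}.$$
Consequently
$$\liminf_{k\to\infty}Q_k\ge\binom n2\frac{\rho^2L}{c}=(F_j-1)MT.\tag{10}$$

**Step 4: the flow of interest.** Stop the construction at $t^*=t_k$, where $k$ is a large multiple of $M$. Node 1 is empty, and the ring holds no data of $f$. Every source now emits a burst $\sigma$ and then sends at rate $\rho$, which respects its constraint.

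Choose a total order $i_1,\dots,i_M=f$ of the flows that refines the priorities. From $t^*$ on, each node serves $i_1,\dots,i_{M-1}$ at rate 1 in this order of priority, and withholds $f$ for now. We claim that there are times $t^*=\tau_0\le\dots\le\tau_{M-1}$ with two properties:

- node 1 is fully occupied by $i_1,\dots,i_m$ during $[t^*,\tau_m]$;
- these flows have no backlog anywhere after $\tau_m$.

Assume this for $m-1$. Flow $i_m$ does not pass node 1 during $[t^*,\tau_{m-1}]$, so all its backlog is at or before node 1. Afterwards it sees the same constant rate $1-(m-1)\rho>\rho$ at every node. It therefore leaves node 1 at that rate until its backlog vanishes, and it never waits downstream. This defines $\tau_m$ and proves the claim.

Counting the output of node 1 up to $\tau=\tau_{M-1}$ gives
$$\tau-t^*=\frac{Q_k+(M-1)\sigma}{\varepsilon_1}.$$
After $\tau$, every node has rate $\varepsilon_1$ available for $f$. Let node $l\in\{1,\dots,M\}$ start serving $f$ at time $\tau+lT/\varepsilon_1$, and use all of this rate from then on. Node 1 has left no capacity unused during $[t^*,\tau]$, and each other node is empty when $f$ first reaches it. So each backlogged period again loses at most $T$ units, and the behavior is admissible.

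Bit $A_f(t^*)+\sigma$ is generated at $t^*$. It leaves node $M$ no earlier than $\tau+(MT+\sigma)/\varepsilon_1$, so its delay is at least $(Q_k+M\sigma+MT)/\varepsilon_1$. Together with (10), this proves (3). ∎

## Appendix B: Proof of Theorem 2

Fix $j$ and consider only the flows of levels $1,\dots,j$. Given an index $b$ and a time $t_b$, define $t_{k-1}$, for all $k\le b$, as the start of the backlogged period of $t_k$ at node $k$. Put $\Delta_k=t_k-t_{k-1}$ and $w_k=W_j^k(t_k)$. The times are nonnegative, so $\Delta_k\to0$ as $k\to-\infty$.

**Step 1: three inequalities.** Property (P1) gives
$$w_k\le W_j^k(t_{k-1})+R^kT^k-s_j^k\Delta_k-\sum_{i\ni k}\big(I_i(t_k)-I_i(t_{k-1})\big).\tag{11}$$

Next, compare $W_j^{k+1}(t_k)$ with $w_k$ for $k<b$, using (4) and the fact that node $k+1$ is empty at $t_k$.

- A flow going from $k$ to $k+1$ has the same term in both sums.
- A flow with $h_i<M$ that starts at $k+1$ adds a nonpositive term.
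- A flow with $h_i<M$ that ends at $k$ removes a term that is at least $-\sigma_i$.
- A flow with $h_i=M$ that ends at $k$ also starts at $k+1$. Its term decreases by $A_i(t_k)-D_i^k(t_k)$.

Let $X_k\ge0$ be the sum of the decreases in the last case. Then
$$W_j^{k+1}(t_k)\le w_k-X_k+\sum_{i\text{ ends at }k,\ h_i<M}\sigma_i.\tag{12}$$

Finally, let $i\ni k$, and let $a\in(k-M,k]$ index its first node. Then
$$A_i(t_{a-1})=D_i^a(t_{a-1})\le D_i^a(t_a)=D_i^{a+1}(t_a)\le\dots\le D_i^k(t_k).\tag{13}$$
In particular, $E_i(t_k)-D_i^k(t_k)\le\rho_i(t_k-t_{a-1})$.

**Step 2: the recursion.** Applying (13) to the flows of level $j$, and summing (11) and (12) over a lap, we get
$$w_b\le B_{j-1}+\sum_{k=b-M+1}^bu_j^k\Delta_k,\qquad w_b\le w_{b-M}+G-\sum_{k=b-M+1}^bs_j^k\Delta_k .$$
Put $\gamma=\max_ku_j^k/s_j^k$. If $w_b\ge w_{b-M}$, the last sum is at most $G$, so $w_b\le B_{j-1}+\gamma G$. In all cases, therefore,
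$$w_b\le\max\{w_{b-M},\,B_{j-1}+\gamma G\}.$$
The first inequality also gives $\limsup_{k\to-\infty}w_k\le B_{j-1}$. Iterating proves $w_b\le B_{j-1}+\gamma G$.

Suppose now that level $j$ does not use link $a-1\to a$, where $b-M<a\le b$. Its flows at node $a$ all start there, so $W_j^a(t_{a-1})\le B_{j-1}^a$. Then (11) and (12) give $B_j^b\le B_{j-1}^a+G$. This completes the recursion. On a broadcast ring, the same argument gives the sharper bound
$$B_j^b\le B_{j-1}^a+(b-a+1)RT.\tag{14}$$

**Step 3: the delay.** Let $f$ cross nodes $1,\dots,h$. Suppose that bit $x$ of $f$ is generated at time $v$ and has not left node $h$ before time $t_h\ge v$. Start the backward sequence at $b=h$. By (13), $A_f(t_0)\le D_f^h(t_h)\le x$, so $v\ge t_0$. By (4),
$$x\le\sigma_f+E_f(t_0)+\rho_f(v-t_0).$$
The term of any other flow $i$ in $w_h$ is at least $-\sigma_i$. Hence
$$w_h\ge\rho_f(t_h-v)-\sum_i\sigma_i-\big(I_f(t_h)-I_f(t_0)\big).$$
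On the other hand, (11) and (12) give
$$w_h\le B_j+G-\sum_{k=1}^hs_j^k\Delta_k-\big(I_f(t_h)-I_f(t_0)\big).$$
Since $\sum_{k=1}^h\Delta_k\ge t_h-v$, these two inequalities bound $t_h-v$ by (5). ∎

## Appendix C: Proof of Theorem 3

Use the backward sequence of Appendix B for levels $1,\dots,q$, starting from any $(b,t_b)$.

**Step 1: ages.** A bit is *pending at $k$* if it was generated before $t_k$ and has not left node $k$ before $t_k$. For $j\le q$, let $\theta_j(k)$ be the earliest generation time of a pending bit of level $j$, or $t_k$ if there is none. Put $y_j(k)=t_k-\theta_j(k)$.

By (13), $\theta_j(k)\ge t_{k-M}$. Moreover, $\theta_j(k)$ is nondecreasing in $k$. Indeed, node $k$ is empty at $t_{k-1}$. So a bit pending at $k$ and generated before $t_{k-1}$ had not reached node $k$ by then, and it is pending at $k-1$.

A flow $i$ of level $j$ satisfies $D_i^k(t_k)\ge A_i(\theta_j(k))$. By (4),
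$$w_k\le\rho\sum_{j\le q}n_j\,y_j(k).\tag{15}$$

**Step 2: the loss at a last node.** Call $k$ a *$j$-exit*, for $1\le j<q$, if flow $i=k+1$ has level $j+1$. Put $\ell_k=\rho\,y_j(k)$ in that case, and $\ell_k=0$ at all other indices. We claim that at a $j$-exit,
$$X_k+I_i(t_k)-I_i(t_{k-M})\ge\ell_k-\sigma.\tag{16}$$

This is clear if $y_j(k)=0$. Otherwise, take a pending bit of level $j$ generated at $\theta=\theta_j(k)$. Its route from its source to node $k$ is a final segment of the path of flow $i$. A bit of flow $i$ generated at or after $\theta$ reaches this segment no earlier than the pending bit. By (P2), applied at each node of the segment, it has not left node $k$ before $t_k$. Thus $D_i^k(t_k)\le A_i(\theta)$, and
$$X_k\ge A_i(t_k)-A_i(\theta)\ge E_i(t_k)-E_i(\theta)-\sigma=\ell_k-\sigma-\big(I_i(t_k)-I_i(\theta)\big).$$
Since $\theta\ge t_{k-M}$, this proves (16).

**Step 3: summation.** Put $\tau=T+\phi\sigma$. Let $a<b-2M$, and define
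$$\Lambda=s_q(t_b-t_a)+\sum_{k=a+M}^{b-1}\ell_k .$$
Sum (11) and (12) from $a$ to $b$, and apply (16) to the exits in $[a+M,b-1]$. For a given flow, the intervals $[t_{k-M},t_k]$ do not overlap and lie in $[t_a,t_b]$. There are $\phi M$ exits per lap, so at most $\phi(b-a)$ in this range. We obtain
$$w_b\le w_a+(b-a)\tau-\Lambda.\tag{17}$$

Now let $a+2M\le k<b$ and $j<q$. There is a $j$-exit $k'\in(k-d_{j+1},k]$. By the monotonicity of $\theta_j$,
$$\rho\,y_j(k)\le\ell_{k'}+\rho\,(t_k-t_{k-d_{j+1}}).$$
For $j=q$ we use $y_q(k)\le t_k-t_{k-M}$. As $k$ varies, each $j$-exit is used at most $d_{j+1}$ times. Also $\sum_k(t_k-t_{k-d})\le d\,(t_b-t_a)$ for $d\le M$. So (15) and the definition of $K$ give
$$\sum_{k=a+2M}^{b-1}w_k\le K\Lambda.\tag{18}$$

**Step 4: conclusion.** By (15), $\limsup_{k\to-\infty}w_k\le0$. Let $a<b$ be the largest index with $w_a\le K\tau$. If $b-a\le2M$, then (11) and (12) give $w_b\le K\tau+2MT$. Otherwise, (18) gives $\Lambda\ge(b-a-2M)\tau$, and (17) gives $w_b\le(K+2M)\tau$. ∎

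## Appendix D: Proof of the Upper Bounds in Theorem 4

The level sizes below decrease geometrically. Geometric grids have been used before to map task periods to a few priority levels [12]. Here the grid is on the slack, and the positions of the sources enter the bound.

**Lemma 1.** *Consider a broadcast ring with $R=1$. Let $0\le N<M$ and $\eta=\varepsilon_0+N\rho$. Let $r\ge2$ and $p'\ge1$ be integers with $r^{p'}\eta\ge1$ and $\delta'=p'/(M\eta)\le1$. Assume that $N=0$ or $r\ge4$. Then some $M-N$ flows can be assigned to the top $q\le p'$ levels so that*
$$B_q\le M\big(11\sigma+(e^{\delta'}(r+1)+2)\,T\big).$$

*Proof.* Note that $N/M\le\eta<1$. Let $q\ge1$ be the least integer with $r^q\eta\ge1$. Then $r^{q-1}<\delta'M/p'$. For $2\le j\le q$, give level $j$ to the flows $i\in\{1,\dots,M\}$ with
$$i\equiv r^{j-2}\pmod{r^{j-1}}.$$
These sets are disjoint and nonempty. With $\lambda=1+\delta'/p'$, they satisfy
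$$n_j\le\frac{M}{r^{j-1}}+1\le\frac{\lambda M}{r^{j-1}},\qquad d_j\le(r+1)r^{j-2},\qquad\phi\le\min\Big\{1,\frac{3}{2(r-1)}\Big\}.$$
The last bound uses $\lambda\le3/2$ when $q\ge2$.

More than $N$ flows remain. This is clear if $q=1$. If $N=0$, flow $r^{q-1}$ remains. In the other cases $N/M\le\eta<1/r\le1/4$ and $\phi\le1/2$. Set aside $N$ of the remaining flows and give level 1 to the rest, so that $s_q=\eta$.

For $j<q$ we have $n_jd_{j+1}\le\lambda(r+1)M$. Moreover, $\rho/\eta\le\delta'/p'$ and $(\rho/\eta)\,n_qM\le n_q/\eta\le\lambda rM$. Therefore
$$K\le\lambda\Big(1+\frac{(p'-1)\delta'}{p'}\Big)(r+1)M\le e^{\delta'}(r+1)M.$$
Since $(e(r+1)+2)\phi\le11$ for all $r\ge2$, Theorem 3 gives the claim. ∎

By (5), all delays are at most $(M\sigma+MT+B)/\varepsilon_1$, where $B$ is $B_j$ for the lowest level. Write $\Gamma=\Gamma_p>1$, which we may assume finite. If $\delta\le1$, Lemma 1 with $N=0$, $p'=p$ and $r=\lceil\Gamma\rceil$ gives the refined bound. To prove (6), it remains to achieve
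$$B\le M(11\sigma+109\,\Gamma T).\tag{19}$$

We choose level sizes from the bottom upwards, and stop as soon as the flows run out. The *geometric rule* gives $\max\{1,\lceil\Gamma s/\rho\rceil\}$ flows to a level whose slack is $s$. Such a level has a single flow or at most $2\Gamma s/\rho$ flows, so $\gamma_j\le2\Gamma$. If flows remain after $l\ge1$ such levels, the slack $\eta$ of the next level satisfies
$$1>\eta\ge\max\{\Gamma^l\varepsilon_0,\ \Gamma^{l-1}\varepsilon_1\}\ge\Gamma^{l-p}.\tag{20}$$

**Case 1: $p\le7$.** Use the geometric rule throughout. By (20), it needs at most $p$ levels. Theorem 2 gives $B\le14\,\Gamma MT$.

**Case 2: $8\le p\le\Gamma$.** Use the geometric rule for the two lowest levels. By Theorem 2, they add at most $4\Gamma MT$ to $B$. If flows remain, these levels hold $N\ge\Gamma\ge p$ flows, so $M\eta\ge p$. By (20), Lemma 1 applies with $p'=p-2$ and $r=\lceil\Gamma\rceil$, and (19) follows.

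**Case 3: $p\ge8$ and $\Gamma<p$.** Put $g=\max\{8,\lceil\Gamma\rceil\}\le p$ and $m=\lceil p/g\rceil$. Give one flow to each of the $m$ lowest levels, and $mg$ flows to the next level.

Order the single flows so that their sources $i_1<\dots<i_m$ have decreasing priority. Apply (14) with $(a,b)=(i_l,i_{l+1})$ for $l<m$, and then with $a=i_m$. Together, these levels add at most $(i_m-i_1+m-1+M)T\le3MT$ to $B$. The next level has slack at least $m\rho$, so it adds at most $gMT$.

If flows remain, the lower levels hold $N\ge p$ flows, so $M\eta\ge p$. Take $p'=p-m-1\ge p(1-3/g)$ and $r=4g$. Since $g^{3/(g-3)}\le8^{3/5}<4$,
$$r^{p'}\ge g^p\ge\Gamma^p\ge1/\varepsilon_1\ge1/\eta .$$
So Lemma 1 applies. Using $g\le8\Gamma$, we obtain
$$B\le M\big(11\sigma+((1+4e)g+e+5)\,T\big)\le M(11\sigma+109\,\Gamma T).\qquad∎$$

## References

[1] A. Amari and A. Mifdaoui, "Enhancing performance bounds of multiple-ring networks with cyclic dependencies based on network calculus," arXiv:1605.07353.

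[2] R. L. Cruz, "A calculus for network delay, Part II: Network analysis," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[3] L. Tassiulas and L. Georgiadis, "Any work-conserving policy stabilizes the ring with spatial re-use," *IEEE/ACM Trans. Netw.*, vol. 4, no. 2, 1996.

[4] J. G. Dai and G. Weiss, "Stability and instability of fluid models for reentrant lines," *Math. Oper. Res.*, vol. 21, no. 1, 1996.

[5] M. Andrews, B. Awerbuch, A. Fernández, T. Leighton, Z. Liu and J. Kleinberg, "Universal-stability results and performance bounds for greedy contention-resolution protocols," *J. ACM*, vol. 48, no. 1, 2001.

[6] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, LNCS 2050. Springer, 2001.

[7] A. Bouillard, "Stability and performance guarantees in networks with cyclic dependencies," arXiv:1810.02623; and "Stability and performance bounds in cyclic networks using network calculus," *FORMATS*, 2019.

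[8] A. Bouillard, L. Jouhet and É. Thierry, "Tight performance bounds in the worst-case analysis of feed-forward networks," *IEEE INFOCOM*, 2010.

[9] A. Bouillard and T. Nowak, "Fast symbolic computation of the worst-case delay in tandem networks and applications," *Perform. Eval.*, vol. 91, 2015.

[10] A. Bouillard and A. Junier, "Worst-case delay bounds with fixed priorities using network calculus," *VALUETOOLS*, 2011.

[11] C. Li, R. Bettati and W. Zhao, "Static priority scheduling for ATM networks," *IEEE RTSS*, 1997.

[12] J. P. Lehoczky and L. Sha, "Performance of real-time bus scheduling algorithms," *ACM SIGMETRICS Perform. Eval. Rev.*, vol. 14, no. 1, 1986.
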